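# How Many Noisy Labels Identify a Transition Matrix of Arbitrary Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Cheng and Zhang proved that three i.i.d. noisy labels identify a full-rank noise transition matrix, and that two may fail. We remove the rank assumption and bound the number of labels from both sides, one matrix at a time. The governing quantity is the *curve density* $\lambda$: the largest number of rows per unit degree on an algebraic curve, counted with multiplicity.

For a matrix of nullity $c$, at least $\lambda-1$ labels are necessary and $O(\lambda(1+\log_\lambda(1+c)))$ are sufficient. If the entries are positive, the number is $2\lambda-1+O(\sqrt c)$ for every prior, and exactly three at full rank. Both the logarithmic factor and the square-root error have optimal order. For the model of all $K$-class matrices of density at most $\Lambda$, we also find the leading constant: it takes $(1+o(1))\Lambda\log_\Lambda K$ labels as $\Lambda$ and $\log_\Lambda K$ grow.

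## 1 Introduction

Loss correction and related methods for learning with noisy labels take the transition matrix $T(X)$ as an input. When clean labels are unavailable, one must first ask whether the noisy ones determine this matrix. Liu, Cheng and Zhang [1] gave the basic answer: if $T(X)$ has full rank, three conditionally i.i.d. labels suffice. A binary example shows that two do not suffice in general.

Full rank can fail in natural ways. For instance, if annotators respond to fewer than $K$ attributes of an instance, the $K$ rows of $T(X)$ are mixtures of fewer than $K$ distributions. The worst case then rises to $2K-1$ labels [4, 5, 6]. This range leaves three questions: (1) Which property of a matrix makes it need many labels? (2) How many labels suffice when that property is absent? (3) How precisely does the matrix alone determine the answer?

We answer them in terms of the curve density $\lambda$ and the nullity $c=K-\operatorname{rank}T(X)$.

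1. Every matrix with distinct rows needs between $\lambda-1$ and $O(\lambda(1+\log_\lambda(1+c)))$ labels (Theorem 3). Up to a logarithm, rows crowding on a curve are therefore the only obstruction to identifiability.
2. Every such matrix with positive entries needs between $2\lambda-1-3\sqrt c$ and $2\lambda-1+9\sqrt c$ labels, whatever the prior (Theorem 4). At full rank both bounds equal three. No function of the matrix alone has error $o(\sqrt c)$ (Proposition 6).
3. The model defined by $\lambda\le\Lambda$ needs asymptotically $\Lambda\log_\Lambda K$ labels (Theorem 5). This is half of what the standard grouping of labels in Kruskal's theorem requires on that model.

Sections 2 and 3 set up the problem and the tools. Section 4 treats a single instance, Section 5 gives consequences for noise models, and Section 6 concludes. Complete proofs are in the Appendix.

### 1.1 Related works

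The use of Kruskal's theorem [2] for latent class models was developed in [3]. Vandermeulen and Saitenmacher [7] showed that $p\ge(2K-1)/(r-1)$ labels suffice at Kruskal rank $r$, and that this is optimal in the worst case. The theorem of Lovitz and Petrov [8] is stronger. It asks that $2|S|-1\le p(\operatorname{rank}S-1)$ for every set $S$ of at least two rows. Sivan [9] made that criterion algorithmic, and Wang and Yuan [10] strengthened it for nonnegative factors using support geometry.

These criteria, and their versions with grouped labels [8, 11], are sufficient conditions. Grouping also gives a folklore estimate of the label count within a factor of two, recalled in Lemma 1. Theorem 4 replaces that factor by an additive error of optimal order.

In algebraic geometry, $1/\lambda$ is a multipoint Seshadri constant [12, 13]. The classical vanishing argument for these constants gives Theorem 3 with $\operatorname{rank}T(X)-1$ in place of our logarithm. Results that place a dependent set of points on a curve [14, 15, 16] apply when its size is at most quadratic in $p$. Here the size may be exponential in $p$. The recently announced proof of the Eisenbud–Green–Harris conjecture [17] controls dependent subsets of complete intersections. Our hypothesis does not require the rows to satisfy any equation of low degree.

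Two ideas in the proofs are borrowed. Lemma 2 differentiates in parameter directions, in the spirit of Ein, Küchle and Lazarsfeld [18]. Lemma 3 is a many-point version of Helmke's induction on log canonical centres [19], using the deficit as in Ein [20]. To our knowledge, the dimension reduction in Lemma 2 and Theorems 3–5 are new.

## 2 Formulation

Fix an instance $X$ and drop it from the notation. There are $K\ge2$ classes, with prior $\pi_i=\mathbb P(Y=i\mid X)>0$. The rows of $T$ are $t_1,\dots,t_K$, where $t_i$ is the law of a noisy label given $Y=i$. We assume throughout that the rows are distinct. Otherwise prior mass can move between equal rows, and no number of labels suffices. Write
$$Z=\{t_1,\dots,t_K\},\qquad c=K-\operatorname{rank}T .$$

As in [1], the parameter is $\theta=(T,\pi)$, and $p$ conditionally i.i.d. labels have law $\sum_i\pi_it_i^{\otimes p}$.

**Definition 1 (Label count).** $p^*(T,\pi)$ is the least $p$ for which every $K$-class parameter with the same $p$-label law as $\theta$ equals $\theta$ up to label permutation. The competing parameter is unrestricted.

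Put $\mu_\theta=\sum_i\pi_i\delta_{t_i}$. Since each row sums to one, two parameters have the same $p$-label law exactly when their measures agree on all polynomials of degree at most $p$.

We view rows as points of the complex projective space $\mathbb P^{K-1}$. A *form* is a homogeneous polynomial. Curves and subvarieties are irreducible and reduced.

**Definition 2 (Curve density).** For a finite set $S\subset\mathbb P^n$, let
$$\lambda(S)=\sup_C\frac{\sum_{x\in S}\operatorname{mult}_xC}{\deg C},$$
where $C$ ranges over the curves in $\mathbb P^n$. We write $\lambda=\lambda(T)=\lambda(Z)$.

The multiplicity is $0$ off $C$ and $1$ at a smooth point of $C$. For example, $m$ collinear rows force $\lambda\ge m$. Conversely, if the rows are isolated solutions of polynomial equations of degree at most $D$, then Bézout's theorem gives $\lambda\le D$.

**Definition 3 (Relation).** A nonempty finite set $\Gamma\subset\mathbb P^n$, with chosen coordinate vectors, *carries a relation of degree $p$* if there are nonzero scalars $\nu(x)$ such that $\sum_{x\in\Gamma}\nu(x)f(x)=0$ for all forms $f$ of degree $p$.

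## 3 Preliminary

### 3.1 What Kruskal's result gives

The Kruskal rank of a matrix is the largest $r$ such that any $r$ rows are independent.

**Theorem 1** ([2]). *Suppose three matrices with rows $a_i,a_i',a_i''$, $1\le i\le K$, have Kruskal ranks summing to at least $2K+2$. Then $\sum_ia_i\otimes a_i'\otimes a_i''$ has no other expression as a sum of at most $K$ rank-one tensors.*

Let $\tau$ be the least $j$ such that $t_1^{\otimes j},\dots,t_K^{\otimes j}$ are independent. Thus $\tau=1$ exactly when $c=0$. The next lemma is folklore.

**Lemma 1.** *We have $\tau\le p^*\le2\tau+1$ and $2\le\lambda\le\tau+1$.*

### 3.2 Results from algebraic geometry

**(G1)** Every subvariety $V$ of dimension $v\ge1$ satisfies $\sum_{x\in S}\operatorname{mult}_xV\le\lambda(S)^v\deg V$. This is Kleiman's theorem on the blow-up of $S$ [13, §§1.4, 5.1].

**(G2)** A nonzero vector bundle on a smooth complex projective curve has a semistable subbundle attaining the maximal slope of its subsheaves. Maximal slopes add under tensor products, and tensor products of semistable bundles are semistable. A semistable bundle has no nonzero map to a line bundle whose degree is below its slope [13, §6.4].

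Next let $\Delta$ be an effective $\mathbb Q$-divisor on a smooth variety, possibly together with formal powers of ideals. It is *lc* at $x$ if every divisorial valuation whose centre contains $x$ has nonnegative log discrepancy. It is *klt* at $x$ if these log discrepancies are positive, or equivalently if the multiplier ideal $\mathcal J(\Delta)$ is trivial at $x$. An *lc centre* is the centre of a valuation of log discrepancy zero, provided $\Delta$ is lc at its generic point.

**(G3)** If $\Delta$ is lc but not klt at $x$, there is an lc centre through $x$ contained in every lc centre through $x$ [21].

**(G4)** The summation formula of Mustață and Takagi holds in the following form [22]:
$$\mathcal J(\mathfrak c^\gamma(\mathfrak a+\mathfrak b)^s)=\sum_{\alpha+\beta=s}\mathcal J(\mathfrak c^\gamma\mathfrak a^\alpha\mathfrak b^\beta).$$

**(G5)** On $\mathbb P^k$, Nadel vanishing gives $H^1(\mathcal J(\Delta)(p))=0$ when $\deg\Delta<p+k+1$. Adding a general member of a linear system with coefficient below one does not change $\mathcal J(\Delta)$ outside the base locus [13, §§9.2, 9.4].

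## 4 Instance-Level Identifiability

### 4.1 When few labels are not sufficient

Rows on a curve can slide along it without changing the observed law. The following is a Terracini-type parameter count that needs no genericity.

**Proposition 2.** *Let $T$ have positive entries. Suppose a curve of degree $d$, defined over $\mathbb R$, contains $n$ rows and is smooth at one of them. If $pd\le2n-2$, then for every prior there are parameters arbitrarily close to $\theta$ with different rows and the same $p$-label law. Hence $p^*\ge(2n-1)/d$.*

Obstructions in different directions can accumulate.

**Example 1.** Let $m\ge2$ and $j\ge1$. On the box $\{0,\dots,2m-1\}\times\{0,\dots,m-1\}^{j-1}$, put the finite-difference weights
$$\nu(a)=(-1)^{a_1+\dots+a_j}\binom{2m-1}{a_1}\prod_{i=2}^j\binom{m-1}{a_i}.$$
Embed the box affinely in the open probability simplex, and normalize the positive and negative parts of $\nu$. This gives two different matrices with $K=m^j$ and $\lambda=m$, whose laws agree for $(j+1)(m-1)$ labels. Such a pair also exists for every $K$ with $m^j<K<m^{j+1}$. The Appendix verifies these claims.

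### 4.2 Curve density determines the number of labels

For $\lambda\ge2$ and $N\ge0$, define
$$k(\lambda,N)=\min\Big\{k\in\mathbb Z_{\ge1}:\Big(\frac{\lambda+1}2\Big)^k\ge N\Big\}.$$

**Theorem 3.** *For every $T$ with distinct rows and every positive prior,*
$$\lambda-1\ \le\ p^*(T,\pi)\ \le\ 2(\lambda-1)\,k(\lambda,2c)+1 .$$

At full rank, $\lambda=2$ and $k=1$, so the upper bound is three. In Example 1 with $K=m^j$, we have $k(m,2c)\le2(j+1)$ because $((m+1)/2)^2\ge m$. The upper bound is therefore attained within a factor of four for all $m$ and $j$.

The proof rests on two lemmas. The first says that a generic projection to logarithmic dimension creates no denser curves.

**Lemma 2 (Dimension reduction).** *Let $S\subset\mathbb P^n$ consist of $N$ points with coordinates in a finitely generated field $\mathbb F\subset\mathbb C$. Let $k\ge1$, and let $A$ be a $(k+1)\times(n+1)$ matrix whose entries are algebraically independent over $\mathbb F$. Then $A$ maps $S$ injectively into $\mathbb P^k$, and*
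$$\lambda(AS)\le\max\{\lambda(S),\,2N^{1/k}-1\}.$$

The second bounds the degree of a relation by one density in each dimension.

**Lemma 3 (Separation).** *Let $\Gamma\subset\mathbb P^k$ carry a relation of degree $p$. Suppose $b_1\ge\dots\ge b_k>0$ satisfy*
$$\sum_{x\in\Gamma}\operatorname{mult}_xV\le b_v^{\,v}\deg V$$
*for every subvariety $V$ of every dimension $1\le v\le k$. Then $p+k+1\le b_1+\dots+b_k$.*

*Proof sketch for Theorem 3.* If $\tau\ge3$, some set of at most $2c$ rows carries a relation of degree $\tau-1$. Project it to dimension $k=k(\lambda,2c)$. By Lemma 2, its density remains at most $\lambda$. Lemma 3 and (G1) then give $\tau\le k(\lambda-1)$, and Lemma 1 finishes the argument. ∎

When $\sqrt c$ is small compared with $\lambda$, the same tools determine the leading constant for each individual matrix.

**Theorem 4.** *If $T$ has distinct rows and positive entries, then for every positive prior,*
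$$2\lambda-1-3\sqrt c\ \le\ p^*(T,\pi)\ \le\ 2\tau+1\ \le\ 2\lambda-1+9\sqrt c .$$
*The two upper bounds do not require positive entries.*

## 5 Instantiations and Practical Implications

### 5.1 Recovering the known label counts

For $c=0$, Theorem 4 gives $p^*=3$. Thus the necessity statement of [1] holds at every positive full-rank matrix, for every $K$ and every prior.

At rank two the rows are collinear, so $\lambda=K$ and $\tau=K-1$. For positive entries, Proposition 2 and Lemma 1 give $p^*=2K-1$. Both known counts are therefore values of $2\lambda-1$.

### 5.2 Noise models with bounded curve density

Let $\Theta(K,\Lambda)$ consist of the $K$-class parameters with distinct rows, positive prior and $\lambda(T)\le\Lambda$. It contains all full-rank matrices when $\Lambda\ge2$. It also contains every matrix with distinct rows whose columns each take at most $\Lambda$ values.

Let $P(K,\Lambda)$ be the least number of labels that distinguishes any two members of this model, up to label permutation.

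**Theorem 5.** *Let $2\le\Lambda\le K$ be integers. Put $j=\lfloor\log_\Lambda K\rfloor$, $k=k(\Lambda,K)$ and $H_k=\sum_{v=1}^k1/v$. Then*
$$(j+1)(\Lambda-1)+1\ \le\ P(K,\Lambda)\ \le\ k(\Lambda-1)+H_k\Lambda .$$
*In particular, if $\Lambda\to\infty$ and $\log_\Lambda K\to\infty$, then*
$$P(K,\Lambda)=(1+o(1))\,\frac{\Lambda\log K}{\log\Lambda}.$$

For comparison, let the rows form an affine copy of the grid $\{0,\dots,\Lambda-1\}^j$. The ungrouped Lovitz–Petrov criterion asks for at least $(2\Lambda^j-1)/j$ labels, which is exponential in $j$. Lemma 1 asks for $2\tau+1=2j(\Lambda-1)+1$, asymptotically twice the count in Theorem 5. Those criteria allow arbitrary competitors. Theorem 5 uses the model assumption on both parameters.

### 5.3 Computing the count and the role of the prior

The integer $\tau$ is the least $j$ for which the entrywise $j$-th power of $TT^\top$ is nonsingular. It can be found with fewer than $K$ rank computations. For positive $T$, Theorem 4 gives
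$$2\tau+1-12\sqrt c\le p^*\le2\tau+1 .$$
No estimate based on $T$ alone has an error of smaller order.

**Proposition 6.** *For every $m\ge4$ there is a positive matrix with $K=m^2$ and $c=m^2-3$, and there are two positive priors whose label counts differ by at least $(m-3)/2$.*

## 6 Concluding Remarks

The three-label theorem is the case $\lambda=2$, $c=0$ of bounds that hold at every rank. Curve density determines the label count within a logarithmic factor in general, and within $O(\sqrt c)$ for positive matrices.

We have not determined whether the leading constant of Theorem 5 remains valid against unrestricted competitors. In that regime, Theorem 3 and Example 1 leave a factor of two. All our results concern exact laws, and sample complexity is left open.

## Appendix: Omitted Proofs

### Proof for Lemma 1

If $p<\tau$, there is a nonzero real vector $a$ with $\sum_ia_it_i^{\otimes p}=0$. Summing all entries gives $\sum_ia_i=0$. For small $\varepsilon\neq0$, the prior $\pi+\varepsilon a$ gives a different measure with the same law. Hence $p^*\ge\tau$.

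Split $2\tau+1$ labels into groups of sizes $\tau,\tau,1$. The Kruskal ranks are $K$, $K$ and at least $2$. Theorem 1 determines the tensors $\pi_it_i^{\otimes(2\tau+1)}$, and hence $\theta$.

A line through two rows gives $\lambda\ge2$. For the last bound, let $C$ be a curve meeting $Z$, and let $\ell$ be the sum of the coordinates. Choose $y\in C\setminus Z$ with $\ell(y)=1$, and forms $f_i$ of degree $\tau$ with $f_i(t_j)=\delta_{ij}$.

If some $f_i(y)\ne0$, multiply $f_i$ by a linear form vanishing at $t_i$ but not at $y$. Otherwise take $\ell(\ell^\tau-\sum_if_i)$. In both cases we obtain a form of degree $\tau+1$ that vanishes on $Z$ but not on $C$. Bézout's theorem gives $\sum_{x\in Z}\operatorname{mult}_xC\le(\tau+1)\deg C$. ∎

### Proof for Proposition 2

Let the curve be $C$, with rows $t_1,\dots,t_n$ on it and $t_1$ smooth. At each smooth row choose a real analytic arc $\gamma_i(s)$ in $C$, with coordinate sum one, $\gamma_i(0)=t_i$ and $\gamma_i'(0)\ne0$. At each singular row let $\gamma_i$ be constant.

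Let $R$ be the space of real forms of degree $p$ modulo those vanishing on $C$. Define a map into the dual space $R^*$ by
$$\Phi(w,s)(f)=\sum_{i=1}^nw_if(\gamma_i(s_i)).$$

At $w=(\pi_1,\dots,\pi_n)$ and $s=0$, the differential in the variables other than $s_1$ is onto. Otherwise, some nonzero $f\in R$ vanishes at all $n$ rows, and vanishes to order at least two along $C$ at each smooth row other than $t_1$. At a singular row, its intersection multiplicity with $C$ is also at least two. The total is at least $2n-1>pd$, contradicting Bézout's theorem.

By the implicit function theorem, we can move $s_1$ slightly and adjust the other variables to keep $\Phi$ fixed. Leave the remaining rows and weights unchanged. Testing against $\ell^p$ shows that the total weight is preserved. Rows and weights stay positive, and the first row has moved. ∎

### Proof for Example 1

The $r$-th finite difference annihilates polynomials of degree below $r$. Thus $\nu$ annihilates a monomial unless its first exponent is at least $2m-1$ and all the others are at least $m-1$. In particular, it annihilates every polynomial of degree at most $(j+1)(m-1)$. Its positive and negative parts have equal mass. Each has exactly $m$ points on every line of the box in the first coordinate direction.

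If $m^j<K<m^{j+1}$, append a zero coordinate to the box. Add to both parts the same $K-m^j$ points of $\{0,\dots,m-1\}^j\times\{1,\dots,m-1\}$, with the same positive weights. In either case the ambient dimension is at most $K-1$, so the affine embedding in the open simplex exists.

The lines in the first direction contain at most $m$ rows, and some contain exactly $m$. Consider any other curve through a row. Either it leaves the span of the embedded space, or it is not contained in one of the hypersurfaces $\prod_{a=0}^{m-1}(x_i-a)=0$, $i\ge2$. So some form of degree at most $m$ vanishes on the rows but not on the curve. Bézout's theorem gives $\lambda=m$. ∎

### Proof for Lemma 2

Algebraic independence makes the vectors $Az$, $z\in S$, nonzero and pairwise nonproportional. If $k=1$, then $\lambda(AS)=N\le2N-1$. Assume $k\ge2$.

Let $C\subset\mathbb P^k$ be a curve of degree $d$, and put $M=\sum_{z\in S}\operatorname{mult}_{Az}C$. Suppose $M/d>2N^{1/k}-1$, and choose a rational $u>N^{1/k}$ with
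$$M>(2u-1)d. \tag{1}$$
It suffices to construct a curve in $\mathbb P^n$ whose density on $S$ is at least $M/d$.

Let $y:\widetilde C\to\mathbb P^k$ be the normalization map of $C$. Put $L=y^*\mathcal O(1)$, which has degree $d$. Let $E$ be the divisor defined by pulling back the ideal of $AS$, so that $\deg E=M$. In a frame of $L$, we regard $y$ as a vector of functions. Let $\mathcal N\subset\mathcal O_{\widetilde C}^{k+1}$ be the subbundle with generic fibre
$$\{w:\ w\cdot y=0,\ \ w\cdot dy=0\}.$$

**Step 1: a subbundle of large slope.** For large $m$ with $um$ an integer,
$$\binom{um+k}{k}>N\binom{m+k-1}{k}.$$
So there is a nonzero form $F$ of degree $um$ with multiplicity at least $m$ at every point of $AS$. Since $M>ud$, it vanishes on $C$.

Let $r\ge1$ be the least order of a partial derivative of $F$ that does not vanish on $C$. All derivatives of order $r-1$ vanish there. By Euler's identity and the chain rule, the symmetric tensor $\nabla^rF(y)$ has zero contraction with $y$ and with $dy$. It is therefore a nonzero section of $\mathcal N^{\otimes r}\otimes L^{um-r}$, and it vanishes on $(m-r)_+E$.

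Hence $\mathcal N^{\otimes r}$ has an invertible subsheaf of degree
$$(m-r)_+M-(um-r)d\ \ge\ (m-r)ud-(um-r)d=-r(u-1)d.$$
By (G2), $\mathcal N$ has a nonzero semistable subbundle $W$ of slope at least $-(u-1)d$. Then $W\otimes W$ is semistable of slope at least $-2(u-1)d$, which exceeds $d-M$ by (1). Consequently
$$\operatorname{Hom}(W\otimes W,L(-E))=0. \tag{2}$$

**Step 2: differentiating the projection.** Derivations extend along field extensions in characteristic zero. Extend $\partial/\partial A_{ij}$ from $\mathbb F(A)$ to a derivation $\partial_{ij}$ of $\mathbb C$. For $z\in S$,
$$\partial_{ij}(Az)=z_j\mathbf e_i,$$
where $\mathbf e_i$ is the $i$-th standard basis vector. Extend $\partial_{ij}$ further to the function field $\mathbb C(\widetilde C)$. For a rational section $w$ of $\mathcal N$, put
$$\varphi_{ij}(w)=w\cdot\partial_{ij}y.$$

Two extensions to the function field differ by a $\mathbb C$-derivation. Since $w\cdot dy=0$, they give the same value of $\varphi_{ij}(w)$. Since $w\cdot y=0$, replacing $y$ by $fy$ multiplies this value by $f$. So $\varphi_{ij}$ is a well-defined rational homomorphism $\mathcal N\to L$.

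We check that it is regular. At a point of $\widetilde C$, choose a local parameter $s$ and use the extension with $\partial_{ij}s=0$. This extension acts coefficientwise on expansions in $\mathbb C((s))$. Indeed, the two actions agree on $\mathbb C(s)$, over which the function field is finite and separable. It therefore preserves regularity, and $\varphi_{ij}$ has no pole.

Suppose the point lies over $Az$ and has coefficient $e$ in $E$. We can choose the local frame so that $y\equiv Az\pmod{s^e}$. Every local regular section $w$ of $\mathcal N$ then satisfies
$$\varphi_{ij}(w)\equiv z_jw_i\pmod{s^e}. \tag{3}$$

**Step 3: lifting the curve.** For indices $i,l,j$, consider the homomorphism $W\otimes W\to L$ given by
$$w\otimes w'\longmapsto\varphi_{ij}(w)\,w'_l-w_i\,\varphi_{lj}(w').$$
It vanishes on $E$ by (3), so it is zero by (2).

Choose a rational section $w'$ of $W$ and an index $l$ with $w'_l\ne0$. Put $\xi_j=\varphi_{lj}(w')/w'_l$, a rational section of $L$. Then
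$$\varphi_{ij}(w)=\xi_jw_i\qquad\text{for all }i,j\text{ and all sections }w\text{ of }W.$$
Since $W$ is a subbundle of the trivial bundle, near any point it has a section with some coordinate a unit. Thus each $\xi_j$ is regular. By (3), the vector $\xi=(\xi_0,\dots,\xi_n)$ satisfies $\xi\equiv z\pmod{s^e}$ at each point over $Az$.

After removing common zeros, which lie outside $E$, the vector $\xi$ defines a morphism $\widetilde C\to\mathbb P^n$. Because $M>d$, the curve $C$ contains at least two points of $AS$, so this morphism is nonconstant. Let $C'$ be its image and $\delta$ its degree onto $C'$. Then
$$\delta\deg C'\le d,\qquad \delta\sum_{z\in S}\operatorname{mult}_zC'\ge\deg E=M.$$
Therefore $\lambda(S)\ge M/d$. ∎

### Proof for Lemma 3

Suppose $\sum_vb_v<p+k+1$. Increase the $b_v$ slightly, keeping this inequality and their ordering, so that all the density hypotheses become strict. We will construct a form of degree $p$ that is nonzero at exactly one point of $\Gamma$. This contradicts the relation.

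If $\Delta$ is lc at $x$, define its *deficit* by
$$\operatorname{def}_x\Delta=\max\{\gamma:\Delta\cdot\mathfrak m_x^\gamma\text{ is lc at }x\}.$$

**Step 1: three local facts.** Let $\Delta$ be lc at $x$. Let $V\ni x$ be either an lc centre or $\mathbb P^k$, with dimension $v\ge1$ and ideal $I_V$.

*(a) If $\Delta\cdot\mathfrak m_x^\gamma(\mathfrak a+I_V)^s$ is lc at $x$, with $\gamma,s$ rational, then so is $\Delta\cdot\mathfrak m_x^\gamma\mathfrak a^s$.*

This is trivial for $V=\mathbb P^k$. Otherwise multiply all coefficients by a rational $1-\varepsilon<1$, which makes the pair klt at $x$. A sum of ideals in a local ring is the unit ideal only if one summand is. By (G4), some
$$((1-\varepsilon)\Delta)\cdot\mathfrak m_x^{(1-\varepsilon)\gamma}\mathfrak a^\alpha I_V^\beta,\qquad\alpha+\beta=(1-\varepsilon)s,$$
is klt at $x$. Let $\varepsilon\to0$ along a subsequence on which $(\alpha,\beta)$ converges. The limiting pair is lc at $x$. A valuation with centre $V$ and log discrepancy zero for $\Delta$ forces the limiting $\beta$ to be zero.

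*(b) $\operatorname{def}_x\Delta\le v$.*

The maximal ideal of $\mathcal O_{V,x}$ has a reduction generated by $v$ elements. Let $\mathfrak q$ be generated by lifts of these elements. Then $\mathfrak m_x^{n+r}\subset\mathfrak q^n+I_V$ for a fixed $r$ and all $n$. With $\gamma=\operatorname{def}_x\Delta$, fact (a) shows that $\Delta\cdot\mathfrak q^{\gamma n/(n+r)}$ is lc at $x$. The zero set of $\mathfrak q$ has codimension at most $v$, so $\gamma n/(n+r)\le v$. Let $n\to\infty$.

*(c) Let $D=\frac1n\operatorname{div}f$, where $f\in\mathfrak m_x^n+I_V$ locally. If $\Delta+sD$ is lc at $x$, with $s\ge0$ rational, then $\operatorname{def}_x(\Delta+sD)\le\operatorname{def}_x\Delta-s$.*

Indeed, if $(\Delta+sD)\cdot\mathfrak m_x^\gamma$ is lc, then so is $\Delta\cdot\mathfrak m_x^\gamma(\mathfrak m_x^n+I_V)^{s/n}$. By (a), so is $\Delta\cdot\mathfrak m_x^{\gamma+s}$.

**Step 2: induction.** Let $B:[0,k]\to\mathbb R$ be the continuous function with $B(0)=0$ and slope $b_v$ on $[v-1,v]$. Call $x\in\Gamma$ *live* if $\Delta$ is lc at $x$. We maintain a pair $(\Delta,V)$ with these properties:

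- $V$ is an lc centre of $\Delta$, or is $\mathbb P^k$.
- There is a live point, and all live points lie on $V$.
- Every live point satisfies
$$\deg\Delta+B(\operatorname{def}_x\Delta)<p+k+1. \tag{4}$$

Initially $\Delta=0$ and $V=\mathbb P^k$. All deficits equal $k$, so (4) holds.

Suppose $v=\dim V\ge1$. As $n\to\infty$, forms of degree $\lfloor b_vn\rfloor$ modulo $I_V$ form a space of dimension $(b_v^v\deg V+o(1))n^v/v!$. Membership in $\mathfrak m_x^n+I_V$ imposes at most $(\operatorname{mult}_xV+o(1))n^v/v!$ conditions. The strict density inequality therefore gives a form $f$ of this degree, nonzero on $V$, that satisfies these conditions at every live point. Put $D=\frac1n\operatorname{div}f$, so that $\deg D\le b_v$.

For each live $x$, let $s_x\ge0$ be the largest number for which $\Delta+s_xD$ is lc at $x$. It is finite and rational. Put $s=\max_xs_x$ and $\Delta'=\Delta+sD$. At least one point remains live.

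At any such point, (b) and (c) show that the deficit starts in $[0,v]$ and decreases by at least $s$. The slope of $B$ on $[0,v]$ is at least $b_v$, while the degree increases by at most $sb_v$. Hence (4) is preserved.

At a point $x$ that remains live, maximality of $s_x$ gives an lc centre of $\Delta'$ through $x$ contained in $\operatorname{supp}D$. Also, $V$ is still an lc centre or is $\mathbb P^k$. By (G3), the minimal lc centre $V_x$ through $x$ lies in $V\cap\operatorname{supp}D$. Thus $\dim V_x<v$.

Choose a live point $z$ for which $\dim V_z$ is largest. If a live point $x$ is outside $V_z$, then $z\notin V_x$. Otherwise minimality would give $V_z\subset V_x$, and maximality of the dimension would give $V_z=V_x\ni x$.

For each such $x$, add to $\Delta'$ a small positive rational multiple of a hypersurface containing $V_x$ but not $z$. Then $x$ ceases to be live, and nothing changes near $z$. Deficits do not increase, so (4) survives if the multiples are small enough. The resulting divisor, together with $V_z$, has all three properties.

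**Step 3: separation.** After at most $k$ steps, $V=\{z\}$. Now $\deg\Delta<p+k+1$, the point $z$ is an lc centre, and $\Delta$ is not lc at any other point of $\Gamma$.

Choose a small rational $\eta>0$, then a much smaller rational $\eta'>0$, and then a general hyperplane $H$ through $z$. Put
$$\Delta''=(1-\eta')\Delta+\eta H.$$
Its degree is below $p+k+1$, and it is still not lc at the other points of $\Gamma$. A valuation with centre $z$ and log discrepancy zero for $\Delta$ has negative log discrepancy for $\Delta''$. On the other hand, $(1-\eta')\Delta$ is klt near $z$, so by (G5) the divisor $\Delta''$ is klt on a punctured neighbourhood of $z$.

Thus the zero scheme of $\mathcal J(\Delta'')$ contains $\Gamma$ and has $z$ as an isolated point. By Nadel vanishing, every section of $\mathcal O(p)$ on this scheme extends to a form. Extend a section that is a unit at $z$ and zero on the other connected components. This is the required form. ∎

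### Proof for Theorem 3

Lemma 1 gives $p^*\ge\tau\ge\lambda-1$. For the upper bound it suffices to prove $\tau\le(\lambda-1)k(\lambda,2c)$.

This is immediate if $\tau=1$. If $\tau=2$, then $c\ge1$. Either $\lambda\ge3$, or $(\lambda+1)/2<2\le2c$ and so $k(\lambda,2c)\ge2$. Both cases give the claim.

Let $\tau\ge3$, and choose $\Gamma\subset Z$ carrying a relation $\nu$ of degree $\tau-1$. Since rows sum to one, $\nu$ also annihilates quadratic forms. The restrictions of linear forms to $\Gamma$ therefore form an isotropic subspace for the nondegenerate pairing $\sum_x\nu(x)f(x)g(x)$. Hence $\operatorname{rank}\Gamma\le|\Gamma|/2$. Since $|\Gamma|-\operatorname{rank}\Gamma\le c$, we obtain $|\Gamma|\le2c$.

For any $k\ge1$, put $u=(2c)^{1/k}$ and $b=\max\{\lambda,2u-1\}$. Choose $A$ as in Lemma 2. Then $\lambda(A\Gamma)\le b$, and pulling forms back along $A$ shows that $A\Gamma$ carries a relation of degree $\tau-1$. By (G1) and $|\Gamma|\le u^k$, Lemma 3 applies with $b_1=\dots=b_{k-1}=b$ and $b_k=u$. It gives
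$$\tau\le(k-1)(b-1)+u-1. \tag{5}$$
For $k=k(\lambda,2c)$ we have $u\le(\lambda+1)/2$ and $b=\lambda$. So $\tau\le k(\lambda-1)$. ∎

### Proof for Theorem 4

**Upper bounds.** If $\tau\ge3$, inequality (5) with $k=2$ gives
$$\tau\le\lambda-1+3\sqrt{2c}.$$
This also holds for $\tau=1$, and for $\tau=2$ because then $c\ge1$. Now use Lemma 1 and $6\sqrt2<9$.

**Lower bound.** Proposition 2, applied to a line through two rows, gives $p^*\ge3$. This proves the claim if $\lambda\le2+\sqrt{2c}$, which includes the case $c=0$.

Otherwise, let $C$ be any curve of degree $d$ whose multiplicities $m_i$ at the rows satisfy
$$M=\sum_im_i>(2+\sqrt{2c})\,d.$$
Project generically to a plane. The projection is injective on the rows, preserves the degree of $C$, and does not decrease its multiplicities. The same holds for the conjugate curve $\overline C$, and the two images are distinct if $C\ne\overline C$.

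Choose a basis among the rows. By the argument of Lemma 1, an independent set has density at most two, so the basis contributes at most $2d$ to $M$. The other $c$ rows contribute more than $\sqrt{2c}\,d$. Their images lie on the zero set of a nonzero plane form of degree $\lfloor\sqrt{2c}\rfloor$. By Bézout's theorem, this form vanishes on the image of $C$. Thus
$$d\le\sqrt{2c}\qquad\text{and}\qquad M>d^2.$$

If $C\ne\overline C$, both curves have multiplicity $m_i$ at the real point $t_i$. Bézout's theorem in the plane then gives $M\le\sum_im_i^2\le d^2$, a contradiction. So $C$ is defined over $\mathbb R$.

The genus bound for its plane image gives $\sum_im_i(m_i-1)\le(d-1)(d-2)$. Since $M>d^2$, some $m_i$ equals one, and $C$ is smooth at that row.

Let $n$ be the number of rows on $C$. Every integer $m\ge1$ satisfies $2\ge2m-m(m-1)$. Summing over these rows gives $2n\ge2M-(d-1)(d-2)$. By Proposition 2,
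$$p^*\ge\frac{2n-1}d\ge\frac{2M}d-d\ge\frac{2M}d-\sqrt{2c}.$$
Taking the supremum over $C$ gives $p^*\ge2\lambda-\sqrt{2c}$, which implies the claim. ∎

### Proof for Theorem 5

The lower bound is Example 1 with $m=\Lambda$.

For the upper bound, suppose two inequivalent parameters in $\Theta(K,\Lambda)$ have the same $p$-label law. Let $Z$ and $Z'$ be their row sets. The support $\Gamma\subset Z\cup Z'$ of the difference of their measures carries a relation of degree $p$.

Choose one $(k+1)\times K$ matrix $A$ whose entries are algebraically independent over the field generated by the coordinates of $Z\cup Z'$. It is injective on this union. Since $2K^{1/k}-1\le\Lambda$, Lemma 2 gives
$$\lambda(AZ)\le\Lambda,\qquad\lambda(AZ')\le\Lambda.$$
Apply (G1) to the two sets separately. For every subvariety $V\subset\mathbb P^k$ of dimension $v\ge1$,
$$\sum_{x\in A\Gamma}\operatorname{mult}_xV\le2\Lambda^v\deg V\le\Big(\big(1+\tfrac1v\big)\Lambda\Big)^v\deg V.$$
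Lemma 3 with $b_v=(1+1/v)\Lambda$ gives
$$p+1\le k(\Lambda-1)+H_k\Lambda.$$
Taking $p=P(K,\Lambda)-1$ proves the upper bound.

In the stated limit, both $j$ and $k$ equal $(1+o(1))\log_\Lambda K$, and $H_k=o(k)$. ∎

### Proof for Proposition 6

We work in a bounded region of $\mathbb R^2$, embedded affinely in the open simplex on $K=m^2$ labels. Put
$$f_0(x,y)=\prod_{i=0}^{m-1}(x-i),\qquad g_0(x,y)=\prod_{i=0}^{2m-1}(y-i).$$
They have $2m^2$ simple common zeros, at which the Jacobian alternates in sign. Let $Z_0$ be the $m^2$ zeros with positive Jacobian. They lie on $m$ vertical lines, with $m$ on each. Products of linear factors show that polynomials of degree at most $2m-2$ interpolate arbitrary values on $Z_0$.

Fix a real polynomial $f$ of degree $m$, close to $f_0$, that defines a smooth projective curve $C$. Let $Z\subset C(\mathbb R)$ be any set of $K$ points sufficiently close to $Z_0$. Its matrix has rank three.

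**A prior needing many labels.** Interpolation is stable under small perturbations. So there is a real $g$ of degree $2m$, close to $g_0$, that vanishes on $Z$. The system $f=g=0$ still has $2m^2$ simple real solutions, and its Jacobian $J$ is positive exactly at those in $Z$.

The Euler–Jacobi formula [23] states that
$$\sum_{f(z)=g(z)=0}\frac{q(z)}{J(z)}=0\qquad\text{whenever }\deg q\le\deg f+\deg g-3=3m-3.$$
Hence the prior on $Z$ proportional to $1/J$ has a competitor on the other $m^2$ solutions. For this prior, $p^*\ge3m-2$.

**A prior needing fewer labels.** Take $p=2m+\lfloor(m-1)/2\rfloor$. Any competitor is supported on $C$. To see this, integrate the squares of the linear equations of the plane, and then $f^2$.

The degree-$p$ Veronese image of $C$ spans a projective space of dimension
$$mp-\tfrac12m(m-3)-1\ge2K.$$
For an irreducible curve spanning a projective space of dimension at least $2K$, a general linear combination of $K$ of its points has no other expression using at most $K$ of its points [24].

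Our choices of $Z$ and of a positive prior are Zariski dense among all such combinations, up to scale. So some $Z$ has a prior with $p^*\le p$. For that $Z$, the two label counts differ by at least $3m-2-p\ge(m-3)/2$. ∎
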